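\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tD}{\mathrm{D}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

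\title{From Local to Almost Global Observers without Additional States,\\ with Application to Visual SLAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost globally convergent observers that evolve on the state manifold itself are usually found one system at a time, with the help of a symmetry.
This paper gives a general criterion for their existence.
We consider smooth systems on a connected manifold of finite type and dimension at least three, along a compact family of motions with uniformly Lipschitz inputs.
The output level sets are assumed to be nowhere dense and not to disconnect the manifold, which holds whenever the output has rank at least two.
Any uniformly locally asymptotically stable observer can then be made to converge from almost every initial estimate if and only if the system is detectable.
The new observer is smooth and time-invariant, has no additional state, and agrees with the old one for small errors.
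For visual SLAM with measured velocity and an unknown camera calibration, we obtain necessary and sufficient conditions for a locally exponentially stable, almost globally convergent observer without a Riccati equation.
These are existence results, and the corrections are too intricate to implement as they stand.
\end{abstract}

\section{Introduction}

The main advantage claimed for geometric observers over the Extended Kalman Filter (EKF) is the size of their basin of attraction.
A copy of the system with a static correction term can sometimes recover from every initial error outside a set of measure zero.
On many manifolds, topology allows nothing better \cite{BB}.
Each such result rests on a Lyapunov function found for the system at hand, and a small change in the sensor model, such as an unknown camera calibration, can invalidate it.

Mahony \emph{et al.}\ \cite{MHP} obtained almost global convergence for attitude estimation.
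Lageman \emph{et al.}\ \cite{LTM} did so for invariant systems on Lie groups, given a Morse--Bott cost without spurious minima.
For Visual Simultaneous Localisation and Mapping (VSLAM), van Goor \emph{et al.}\ \cite{vG} used a symmetry that makes bearings equivariant to design an observer with constant gains.
Their correction depends on a compact set of initial errors, and they introduced the notion of almost semi-global stabilisability by correction to describe this.
That notion makes sense for any system on a manifold.
It raises the question of which systems admit such a correction, and whether one correction can serve almost all initial errors.
Recent designs, such as those of Boughellaba \emph{et al.}\ \cite{BTFB} and Liu and Shen \cite{LS}, obtain large basins for particular classes of systems by means of an extended state and a Riccati equation.

General observer theory also tends to enlarge the state.
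Andrieu and Praly \cite{AP} prove the existence of observers for autonomous systems by embedding the state in a space of higher dimension.
Bernard \emph{et al.}\ \cite{BAP} express such observers in the original coordinates, but retain the extra dimensions.
Astolfi \emph{et al.}\ \cite{APN} combine a local observer with a given global one in a hybrid system.
Closest to the present work, Sanfelice and Praly \cite{SP} study observers whose only state is the estimate.
They obtain local convergence from differential detectability.
Their semi-global result also requires geodesic monotonicity of the output, which forces its level sets to be geodesically convex.

In this paper we show that local stability and detectability are enough, under Assumption~\ref{ass:main} and for a compact family of motions with Lipschitz signals.
The assumption asks for a manifold of finite type and dimension at least three, on which the complement of each output level set is connected and dense.
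Theorem~\ref{thm:main} alters any locally stable observer, away from zero error, so that almost every initial estimate converges along every motion.
It uses no symmetry, convexity, clock, reset or auxiliary variable.
Both local stabilisability and detectability are necessary for the conclusion.
We know of no earlier result of this kind for general systems with inputs.

The construction lets a wrong estimate serve as its own memory.
Once its error is evident, the estimate is drawn into a tree of thin tubes in the state manifold.
The branches it takes record the measurements, and the last branch releases it near the true state.
Smooth flows are known to simulate automata \cite{Br}, but a continuous device cannot always take a discrete decision in bounded time \cite{La}.
In addition, the tubes occupy the space in which the local observer must work, so an estimate may enter one by accident.
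The central step is to make every such failure expand volume by more than the rest of the flow can contract it.
Only a null set of estimates can then fail forever.
The use of volume to prove almost global convergence follows Rantzer \cite{Ra}, and the ordering of the tubes by priority recalls the patchy vector fields of Ancona and Bressan \cite{AB}.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix notation and state the problem.
Section~\ref{sec:wires} analyses the tubes, and Section~\ref{sec:design} assembles them into an observer.
Section~\ref{sec:apps} treats gradient observers, VSLAM and the EKF.
The number of tubes is very large, so the results decide when a design is possible without supplying a practical algorithm.

\section{Preliminaries}\label{sec:prelim}

Let $M$ be a connected smooth manifold without boundary, of dimension $m$, with a complete Riemannian metric.
Distance, volume and divergence are written $d$, $\vol$ and $\dv$.
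We say that $M$ has \emph{finite type} if there is a smooth proper function $b:M\to[0,\infty)$ whose critical points form a compact set.
Compact manifolds, Euclidean spaces and their products have finite type, and hence so do connected Lie groups.
By Liouville's formula, the flow of a time-varying vector field $F$ over $[0,T]$ has Jacobian $\exp\int_0^T\dv F\,dt$, the integral being taken along the solution.

For $m\ge2$, the diffeomorphisms of a connected open set act transitively on tuples of distinct points.
Any finite sequence of distinct points of such a set therefore lies, in the given order, on a smooth embedded arc in that set.
The arc can be chosen to miss any further finite set.

Near an embedded arc $c(\tau)$, the normal exponential map and an orthonormal normal frame give Fermi coordinates $(\tau,v)\in\R\times\R^{m-1}$.
We write $s=|v|$ for the distance to the arc and $\partial_s$ for the radial unit field.
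The derivative of a function $\varphi$ along a vector field $X$ is $X\varphi$.
On compact subsets of the chart, the coordinate divergence $\dv_0X$ differs from $\dv X$ by at most a constant times $|X|$.

Fix the smooth step function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $e^{-1/r}/(e^{-1/r}+e^{-1/(1-r)})$ for $0<r<1$.
It is non-decreasing and satisfies
\begin{equation}\label{eq:theta}
\theta(1/2)=1/2,\qquad \theta'\ge\theta\ \text{ on }(-\infty,1/2].
\end{equation}

\section{Problem Formulation}\label{sec:problem}

\subsection{System and Motions}

Consider a smooth system on $M$,
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x,u),
\end{equation}
whose measured signal $w=(u,y)$ takes values in a Euclidean space.
Fix a compact set $\calX\subset M$ and a set $\calS$ of $L$-Lipschitz signals on $[0,\infty)$ with values in a compact set $\calW$.
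We require $\calS$ to be closed under forward time shifts and locally uniform limits.
Persistence of excitation, with fixed constants, can be imposed through the choice of $\calS$.

A \emph{motion} is a solution $(x,w)$ of \eqref{eq:plant} with $w\in\calS$ and $x(t)\in\calX$ for all $t\ge0$.
We suppose that there is at least one.
The set of motions is shift invariant, and it is compact for locally uniform convergence by the Arzel\`a--Ascoli theorem.

The \emph{residual} of an estimate $z\in M$ is
\[
e(z,w)=|h(z,u)-y|+d(z,\calX).
\]

\begin{assumption}\label{ass:main}
The manifold $M$ has finite type and $m\ge3$.
For every $\omega\in\calW$, the open set $M_\omega=\{z: e(z,\omega)>0\}$ is connected and dense.
\end{assumption}

The condition on $M_\omega$ holds if $\tD_xh$ has rank at least two on $\calX$.
Indeed, the complement of $M_\omega$ is then locally contained in a submanifold of codimension two.

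\subsection{Observers and Detectability}

\begin{definition}
An \emph{observer} is a system $\dot z=F(z,w)$ on $M$, with $F$ smooth, such that $F(z,u,h(z,u))=f(z,u)$ for $z$ in a neighbourhood of $\calX$.
It is \emph{locally stable} if there are $r_0>0$ and a class $\mathcal{KL}$ function $\kappa$ such that, for every motion,
\[
d(z(t),x(t))\le\kappa\big(d(z(0),x(0)),t\big)\qquad\text{whenever } d(z(0),x(0))\le r_0 .
\]
It is \emph{locally exponentially stable} if one can take $\kappa(r,t)=Cre^{-\gamma t}$ with $C,\gamma>0$.
It is \emph{almost globally convergent} if, for every motion, $d(z(t),x(t))\to0$ for almost every $z(0)\in M$.
\end{definition}

Thus an observer is a copy of the system with a static correction, and its state is the estimate.
Since no error coordinates are assumed, the null set of exceptional initial estimates may depend on the motion.

\begin{definition}
The system is \emph{detectable} if $d(x(t),x'(t))\to0$ for any two motions $(x,w)$ and $(x',w)$ with the same signal.
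\end{definition}

A locally stable observer makes detectability uniform.

\begin{lemma}\label{lem:uniform}
Let the system be detectable and let $F_0$ be a locally stable observer.
For each $r>0$ there are $T,\nu>0$ with the following property.
Suppose that $(x,w)$ is a motion, $w'\in\calS$, and $\dot z=F_0(z,w')$, with $|w-w'|\le\nu$ and $e(z,w')\le\nu$ on $[0,T]$.
Then $d(z(T),x(T))<r$.
\end{lemma}

\begin{proof}
Choose $r'\in(0,r_0]$ with $\kappa(r',0)<r$, and first take $\nu=0$.
If no $T$ works, then for each integer $n$ there are a motion $(x_n,w_n)$ and a solution $z_n$, with zero residual on $[0,n]$, such that $d(z_n(n),x_n(n))\ge r$.
Local stability forces $d(z_n,x_n)>r'$ throughout $[0,n]$.
A solution with zero residual solves \eqref{eq:plant} in $\calX$.
A subsequence therefore converges to two motions with the same signal that remain at least $r'$ apart, which contradicts detectability.

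Fix a $T$ that works for $\nu=0$.
If it failed for every $\nu=1/n$, a uniform limit of counterexamples would be a counterexample for $\nu=0$.
\end{proof}

\section{Wires}\label{sec:wires}

A wire is a thin tube that carries the estimate along an arc on a fixed schedule.
It is entered through a gate near its start.
An estimate that meets it anywhere else is either hardly deflected or undergoes a very large expansion of volume.

In this section $m\ge3$.
We fix a smooth field $F_0$, a compact set $Z\subset M$ and a horizon $T_*$, and insert wires $1,\dots,J$ in turn to obtain fields $F_1,\dots,F_J$.
The widths are set by a small parameter $\alpha$ through
\[
a_j=\alpha^{100^j},\qquad j=0,\dots,J .
\]
All statements are for sufficiently small $\alpha$, and all bounds are on $Z\times\calW$.
The symbols $O$ and $o$ refer to $\alpha\to0$.
They may depend on the fixed data, but are uniform in the signal and the curve considered.

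\subsection{Inserting a Wire}

\begin{definition}\label{def:wire}
A \emph{wire} is given by a centre $\omega\in\calW$, a radius $\eps>0$, a time scale $\ell\in(0,1/4]$ with $4L\ell\le\eps$, and an embedded arc $c:[-\ell,3\ell]\to M$ such that $e(c(\tau),w)>0$ whenever $|w-\omega|\le4\eps$.
It carries the following smooth functions in Fermi coordinates.
\begin{enumerate}
\item[(i)] Two cutoffs $\beta(\tau,w)$ and $\chi(\tau,v,w)$, with values in $[0,1]$ and independent of $\alpha$.
The first equals $1$ on
\[
\calK=\{-\ell/2\le\tau\le2\ell,\ |w-\omega|\le4\eps\}
\]
and has compact support in an open set $\calN$.
The second equals $1$ where $(\tau,w)\in\calN$ and $s\le s_0$, for some $s_0\in(0,1/2]$.
It has compact support inside the chart and inside $\{e>0\}$.
\item[(ii)] A gate radius $\rho(\tau,w)<s_0$, which may depend on $\alpha$ but has first derivatives $O(1)$.
Where $\rho\ge0$, we require $|\tau|\le\ell/4$ and $|w-\omega|\le3\eps$.
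\end{enumerate}
\end{definition}

Cutoffs as in (i) always exist if $\calN$ and $s_0$ are taken small enough.
Consider wire $j$, drop its index, and write $a=a_j$ and $F_-=F_{j-1}$.
Define
\begin{gather*}
\phi=1-\theta(s/a-9),\qquad \phi_1=1-\theta(s/a-2),\qquad \Theta=\theta\big((\rho-s)/a^3\big),\\
W=\frac{\Lambda as}{a^2+s^2}\,\partial_s,\qquad
k(s)=a\,\theta(4s/a-1)+(\lambda-a)\,\theta(2s/a-1).
\end{gather*}
The new field is
\begin{equation}\label{eq:insert}
\begin{aligned}
H&=F_-+\chi\big[\phi\,(\partial_\tau-F_-)+(1-\beta\phi_1)W\big],\\
F_j&=(1-\Theta)H+\Theta\,(\partial_\tau-k\partial_s),
\end{aligned}
\end{equation}
and it equals $F_-$ outside the support of $\chi$.
The field $W$ is a smoothed line source, as in potential flow, and it shields the wire.
The term $-k\partial_s$ draws the estimate to the axis where the gate is open.

The constants $\Lambda$ and $\lambda$ do not depend on $\alpha$.
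Given $F_-=O(1)$, choose $\Lambda\ge8$ so that $|(\partial_\tau-F_-)\phi|\le\Lambda/(101^2a)$.
Then $H=O(1)$, and we choose $\lambda$ so that
\begin{equation}\label{eq:lambda}
1+|Hs|+|\partial_\tau\rho|\,(1+|H\tau|)+L|\partial_w\rho|\le\lambda/8
\end{equation}
on the support of $\Theta$.
Thus $F_j=O(1)$, and the construction can continue.

The \emph{gate}, \emph{core} and \emph{tube} of the wire are the following sets of pairs $(z,w)$:
\[
\calG=\{\rho-s\ge a^3/2\},\qquad
\calC=\{s<8a,\ \beta>0\},\qquad
\calT=\{s<9a,\ (\tau,w)\in\calN\}.
\]
The gate is closed, while the core and tube are open.
We also put
\begin{gather*}
\mu=(1-\Theta)(1-\chi\phi),\qquad D=\dv_0(k\partial_s)=k'+(m-2)k/s,\\
\Pi=(1-\one_{\calG})\Big[\chi(1-\beta\phi_1)\one_{\{s\le a^{7/8}\}}+\Theta k/a\Big].
\end{gather*}

\begin{lemma}\label{lem:div}
The field $F_j$ is smooth, $\dv F_j=O(a^{-3})$, and
\begin{equation}\label{eq:div}
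\dv F_j\ge\mu\dv F_-+a^{-1/2}\,\Pi-D\one_{\calG}-O(1).
\end{equation}
\end{lemma}

\begin{proof}
Where $s\le2a$ and $(\tau,w)\in\calK$, one has
\begin{equation}\label{eq:axis}
H=\partial_\tau,\qquad F_j=\partial_\tau-\Theta k\partial_s .
\end{equation}
The support of $\Theta$ lies over the interior of $\calK$, and $k$ vanishes near $s=0$.
Hence $F_j$ is smooth across the axis.
The bound $O(a^{-3})$ follows from \eqref{eq:insert} by induction on $j$.

Because $m\ge3$,
\[
\dv_0W=\Lambda a\left(\frac{m-1}{a^2+s^2}-\frac{2s^2}{(a^2+s^2)^2}\right)\ge\frac{2\Lambda a^3}{(a^2+s^2)^2}.
\]
In $\dv H$, derivatives of $\chi$ contribute $O(1)$.
The derivative of $1-\beta\phi_1$ along $W$ is non-negative.
The term containing the derivative of $\phi$ is supported in $9a\le s\le10a$, where $\phi_1=0$, and half of $\chi\dv_0W$ absorbs it by the choice of $\Lambda$.
Therefore
\[
\dv H\ge(1-\chi\phi)\dv F_-+\chi(1-\beta\phi_1)\frac{\Lambda a^3}{(a^2+s^2)^2}-O(1).
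\]
The fraction is at least $2a^{-1/2}$ when $s\le a^{7/8}$.
Next,
\[
\dv F_j=(1-\Theta)\dv H-\Theta D+a^{-3}\,\theta'\big((\rho-s)/a^3\big)\,B+O(1),
\]
where $B=(\partial_\tau-k\partial_s-H)(\rho-s)$.
On the support of $\Theta$ we have $B\ge k/2$.
This follows from \eqref{eq:axis} when $s\le a$, and from \eqref{eq:lambda} when $s\ge a$, since then $k=\lambda$.
This proves \eqref{eq:div} on $\calG$.

Off $\calG$ we have $1-\Theta\ge1/2$, and by \eqref{eq:theta} the term containing $B$ is at least $\Theta k/(2a^3)$.
For $s\le a/2$ we have $D=O(1)$, while for $s\ge a/2$ we have $D=O(1/a)$ and $k\ge a$.
Hence
\[
\Theta k/(2a^3)-\Theta D\ge a^{-3/2}\Theta k-O(1),
\]
which gives \eqref{eq:div} off $\calG$.
\end{proof}

\subsection{Motion near a Wire}

Later wires perturb earlier ones, so approximate solutions must be considered.
A \emph{$j$-curve} is a $C^1$ curve $z:I\to Z$ on an interval $I=[t',t'')\subset[0,T_*]$, together with a signal $w\in\calS$, such that
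\[
\int_I|\dot z-F_j(z,w)|\,dt\le a_j^{10}.
\]

\begin{lemma}\label{lem:ride}
For $j\ge1$, the domain $I$ of a $j$-curve splits into $O(1)$ non-empty half-open intervals, called \emph{rides} and \emph{gaps}, with the following properties.
\begin{enumerate}
\item[(a)] A ride is called \emph{proper} if it starts in $\calG$.
Any other ride starts in $\calT$ at the initial time of $I$.
Each gap is followed by a proper ride or ends with $I$.
Each ride lasts at most two time units and has $s\le\max(9a,\sup\rho)$.
\item[(b)] A proper ride passes through three phases, unless it is cut short by the end of $I$.
In the first, $\rho>0$ and the curve reaches $\{s\le a\}$ within time $\sup\rho+o(1)$.
In the second, $s\le2a$ and $(\tau,w)\in\calK$ until $\tau=2\ell$.
The third ends within $o(1)$ of $c([2\ell,3\ell])$, and the ride is then called \emph{complete}.
In the last two phases, the increase of $\tau$ equals the elapsed time up to $o(1)$.
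\item[(c)] Either $\int_I\dv F_j\,dt\ge a^{-1/5}$, or both of the following hold.
On each ride, $\int\dv F_j\,dt\ge-O(\log(1/\alpha))$.
Each gap is a $(j-1)$-curve that avoids $\calG\cup\calC$, and on it $\int\dv F_j\,dt\ge\int\dv F_{j-1}\,dt-O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a $j$-curve, the increments of $\tau$, $s$ and $\rho$ differ by $O(a^{10})$ from the integrals of the rates given by $F_j$ and $\dot w$.
In the tube these rates satisfy
\begin{equation}\label{eq:tube}
F_j\tau=1,\qquad F_js\ge-\Theta k .
\end{equation}

Suppose that the curve is in $\calG$ at time $t_0$.
Where $s\ge a$ and $\Theta\ge1/4$, inequality \eqref{eq:lambda} shows that $F_js\le-\lambda/8\le-1$ and that the rate of $\rho-s$ is at least $1$.
So, until the curve reaches $\{s\le a\}$,
\begin{equation}\label{eq:fall}
\rho-s\ge a^3/2+(t-t_0)-O(a^{10}),
\end{equation}
and the condition $\Theta\ge1/4$ persists.
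This is the first phase, which is empty if $s(t_0)\le a$.
At its end $\rho>0$, so $|\tau|\le\ell/4$ and $|w-\omega|\le3\eps$.

Now \eqref{eq:axis} applies.
It keeps $s\le a+O(a^{10})$ and brings $\tau$ to $2\ell$ in time less than $4\ell$, during which $w$ moves by at most $\eps$.
This is the second phase.
The third phase lasts until the curve leaves $\calT$.
By \eqref{eq:tube}, it has $2\ell-o(1)\le\tau<3\ell$ and avoids $\calG$.
This proves (b).

To define the partition, read $I$ from left to right.
If the current point is in $\calG$, start a proper ride.
If the initial point of $I$ is in $\calT\setminus\calG$, start a ride that lasts until the curve leaves $\calT$ or meets $\calG$.
In every other case the current point is outside $\calT\cup\calG$, and we start a gap that lasts until the curve meets $\calG$.
A ride lasts at most $s_0+4\ell+o(1)\le2$.
A complete ride lasts at least $\ell$, so there are $O(1)$ intervals.
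This proves (a).

We next bound the contraction caused by the gate.
Let $g(s)=0$ for $s\le a/2$, and otherwise let
\[
g(s)=\int_{a/2}^sD/k=\log(k(s)/a)+(m-2)\log(2s/a).
\]
The function $g$ is non-decreasing, is $O(\log(1/\alpha))$, and has Lipschitz constant $O(a^{-2})$.
In the first two phases $F_js\le-\frac18k\one_{\calG}$.
Integrating the derivative of $g(s(t))$, and using $D=O(1)$ for $s\le a/2$, bounds the integral of $D\one_{\calG}$ over each proper ride.
The curve meets $\calG$ only during proper rides, so
\begin{equation}\label{eq:contraction}
\int_ID\one_{\calG}\,dt=O(\log(1/\alpha)).
\end{equation}
By Lemma~\ref{lem:div}, $\dv F_-=O(a^{-3/100})$.
If $\int_I\Pi\,dt\ge a^{1/4}$, then \eqref{eq:div} and \eqref{eq:contraction} give the first alternative in (c).
Assume from now on that
\begin{equation}\label{eq:small}
\int_I\Pi\,dt<a^{1/4}.
\end{equation}
We have $\mu=0$ in $\calT$.
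By \eqref{eq:fall}, $\mu=0$ also in the first phase after time $t_0+a^3$.
The bound on rides follows from \eqref{eq:div} and \eqref{eq:contraction}.

A gap starts outside $\calT$ and avoids $\calG$.
Suppose that it reaches $\calC$, and consider the last earlier time at which it is outside $\calT$.
At that time either $s=9a$ or $(\tau,w)\in\partial\calN$.
In the first case $s$ then falls by $a$ inside $\calT$.
By \eqref{eq:tube} this gives $a\le a\int_I\Pi\,dt+O(a^{10})$, contrary to \eqref{eq:small}.
In the second case $(\tau,w)$ needs a time bounded below, independently of $\alpha$, to reach the support of $\beta$.
During this time $\Pi\ge1$, again contrary to \eqref{eq:small}.
Hence gaps avoid $\calC$.

Outside $\calG\cup\calC$ we have $\beta\phi_1=0$, and so $\chi\phi\le\Pi$.
If $\Theta>0$ at such a point, then $\beta=1$ and therefore $s\ge8a$, which gives $\Theta\le a\Pi/\lambda$.
Also $|W|=O(a^{1/8})$ for $s\ge a^{7/8}$.
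On gaps it follows that
\[
1-\mu=O(\Pi),\qquad |F_j-F_-|=O(\Pi+a^{1/8}).
\]
The second estimate gives $\int|\dot z-F_-|\,dt=O(a^{1/8})$, which is less than $a^{1/10}=a_{j-1}^{10}$.
The first gives $\int(1-\mu)|\dv F_-|\,dt=o(1)$.
Together with \eqref{eq:div}, these prove (c).
\end{proof}

\subsection{Motion among Several Wires}

A solution that does not expand volume strongly has a simple itinerary.

\begin{lemma}\label{lem:labels}
Let $w\in\calS$, and let $z$ solve $\dot z=F_J(z,w)$ in $Z$ with $\int_0^{T_*}\dv F_J\,dt\le\log(1/\alpha)$.
Then $[0,T_*)$ splits into finitely many half-open intervals.
Each is either a ride of some wire $j$, with \emph{label} $j$, or a $0$-curve, with label $0$.
Moreover:
\begin{enumerate}
\item[(L1)] While the label is less than $j$, the curve avoids $\calG_j\cup\calC_j$.
\item[(L2)] An interval with label $0$, or an incomplete proper ride, either ends at $T_*$ or is followed by a proper ride with a larger label.
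\item[(L3)] An improper ride starts at time $0$ or directly after a ride with a larger label.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ride}(c) and induction on $j$, every $j$-curve satisfies $\int\dv F_j\,dt\ge-O(\log(1/\alpha))$.
Now suppose that a $j$-curve has $\int\dv F_j\,dt\le O(\log(1/\alpha))$.
Then the second alternative of Lemma~\ref{lem:ride}(c) holds.
Each of the $O(1)$ rides and gaps contributes at least $-O(\log(1/\alpha))$ to the integral.
Hence each gap is a $(j-1)$-curve with $\int\dv F_{j-1}\,dt\le O(\log(1/\alpha))$.

We may therefore apply Lemma~\ref{lem:ride} to the solution with $j=J$, then to its gaps with $j=J-1$, and so on.
A time with label less than $j$ lies in a gap of wire $j$, which gives (L1).
Each gap is followed by a proper ride, or ends with the next larger gap containing it, or ends at $T_*$.
Ascending through these gaps gives (L2).
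The same argument applied to starting times gives (L3).
\end{proof}

\section{Observer Design}\label{sec:design}

Suppose that Assumption~\ref{ass:main} holds, that the system is detectable, and that $F_0$ is a locally stable observer.

\subsection{Choice of Constants}

Choose $b_1$ so that $\{b<b_1\}$ contains the critical points of $b$ and the set $\{d(\cdot,\calX)\le1\}$.
Change $F_0$ outside the latter set so that $F_0=-\nabla b/|\nabla b|^2$ on $\{b\ge b_1\}$.
After reducing $r_0$, local stability is unaffected.

Let $T_0,\nu_0$ be given by Lemma~\ref{lem:uniform} for $r=r_0$.
Choose $r_1\le r_0$ so that solutions of $F_0$ starting within $r_1$ of the true state keep $e\le\nu_0/4$ for all time.
Let $T_1,\nu_1$ be given by Lemma~\ref{lem:uniform} for $r=r_1/4$.

By density and compactness, there is a finite set $A\subset M$ that meets $M_\omega\cap M_{\omega'}\cap B(x,r_1/4)$ for all $\omega,\omega'\in\calW$ and $x\in\calX$.
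For each $\omega\in\calW$, choose a connected open set $O_\omega\supset A\cap M_\omega$ with compact closure in $M_\omega$.
Choose $\eps_\omega\in(0,\nu_1/9]$ so that $e(z,w)>0$ for $z\in\overline{O_\omega}$ and $|w-\omega|\le4\eps_\omega$.
Finitely many of the open balls $B(\omega,\eps_\omega)$ cover $\calW$.
Denote their data by $(\omega_i,\eps_i,O_i)$ for $1\le i\le n_0$, and call $i$ a \emph{type}.
Any two of the sets $O_i$ intersect, and each meets every ball $B(x,r_1/4)$ with $x\in\calX$.

Finally, choose $\ell_0\in(0,1/4]$ and an integer $N$ such that
\begin{equation}\label{eq:ell}
4L\ell_0\le\min_i\eps_i,\qquad 4\ell_0\max_{\calX\times\calW}|f|\le r_1/4,\qquad (N-1)\ell_0\ge T_1 .
\end{equation}

\subsection{Trees of Wires}

The wires are arranged in trees with a root at depth $0$ and leaves at depth $N$.
Every wire other than a leaf has one child of each type.
If wire $j$ is the child of type $i$ of wire $p$, the two arcs meet at the \emph{junction}
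\[
z_j=c_j(0)=c_p(\tau_i),\qquad \tau_i=\Big(1+\frac{i}{n_0+1}\Big)\ell_p .
\]

\paragraph{Roots.}
Consider the compact set
\[
\calA=\{(z,\omega)\in M\times\calW:\ b(z)\le b_1,\ e(z,\omega)\ge\nu_0\}.
\]
For each $(z,\omega)\in\calA$, take an arc in $M_\omega$ that passes through $z$ and then through distinct points of $O_1,\dots,O_{n_0}$.
For a small enough radius $\eps$ and time scale $\ell\le\ell_0$, it can be parametrised as a wire with centre $\omega$, with $c(0)=z$, and with these points as junctions.
Give it a gate radius, independent of $\alpha$, such that
\begin{equation}\label{eq:rootgate}
\rho(0,\omega)>0,\qquad \{s\le\rho\}\subset\{e>\nu_0/2\}.
\end{equation}
Finitely many of the open sets $\{s<\rho\}$ cover $\calA$, and the corresponding wires are the roots.
For small $\alpha$, their gates cover a fixed neighbourhood of $\calA$.
Number all the wires $1,\dots,J$, tree after tree, and by increasing depth within each tree.

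\paragraph{Other arcs.}
A non-root wire of type $i$ has centre $\omega_i$, radius $\eps_i$ and time scale $\ell_0$, and its arc lies in $O_i$.
Choose the remaining junctions in the appropriate sets $O_i\cap O_{i'}$, keeping all junctions of a tree distinct.
Then draw the non-root arcs in numerical order.
Each passes through its own junction and those of its children, and through no other junction of its tree.

A leaf must meet one further requirement.
Let $i_1,\dots,i_N$ be the types along its branch.
Put $t_1=0$ and $t_{l+1}=t_l+\tau_{i_{l+1}}$, using the time scale $\ell_0$.
Call a motion \emph{compatible} with the leaf if $|w(t_l)-\omega_{i_l}|\le4\eps_{i_l}$ for every $l$.
On $[0,t_N]$, the signals of two compatible motions differ by at most $8\max_i\eps_i+2L\ell_0\le\nu_1$.
Since $t_N\ge T_1$, Lemma~\ref{lem:uniform} shows that their states at time $t_N$ are less than $r_1/4$ apart.
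Let $x^*$ be one of these states, or any point of $\calX$ if no motion is compatible.
We require that
\begin{equation}\label{eq:leaf}
c([2\ell_0,3\ell_0])\text{ lies in }B(x^*,r_1/4)\text{ and misses all lower-numbered arcs.}
\end{equation}
This is possible because $O_{i_N}$ meets the ball and arcs are nowhere dense.

\paragraph{Other gates.}
Let wire $j$ have type $i$ and parent $p$.
Take a cutoff $\psi$ equal to $1$ on $[-3,3]$ and supported in $[-4,4]$.
Take a cutoff $\gamma_i(w)$ equal to $1$ for $|w-\omega_i|\le2\eps_i$ and supported where $|w-\omega_i|\le3\eps_i$.
Both have values in $[0,1]$.
Set
\[
\rho_j(\tau,w)=a_p\Big[4\,\psi\big(|c_j'(0)|\,\tau/a_p\big)\,\gamma_i(w)\,\beta_p(\tau_i,w)-1\Big].
\]
For small $\alpha$ this satisfies Definition~\ref{def:wire}(ii), and the gate has two properties.
\begin{enumerate}
\item[(G1)] If $d(z,z_j)\le2a_p$, $|w-\omega_i|\le2\eps_i$ and $(\tau_i,w)\in\calK_p$, then $(z,w)\in\calG_j$.
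Indeed, $\rho_j=3a_p$ and $s\le2a_p$ at such a point.
\item[(G2)] The gate $\calG_j$ lies within distance $8a_p$ of $z_j$ and is contained in the core $\calC_p$.
Indeed, on $\calG_j$ we have $d(z,z_j)\le(7+o(1))a_p$ and $\beta_p(\tau_i,w)\ge1/4$.
\end{enumerate}
Thus a child can be entered only from inside its parent.
The proposed observer is $F=F_J$, obtained by applying \eqref{eq:insert} to each wire in turn.

\subsection{Convergence}

\begin{theorem}\label{thm:main}
Consider the system and motions of Section~\ref{sec:problem} under Assumption~\ref{ass:main}, and let $F_0$ be a locally stable observer.
An almost globally convergent observer exists if and only if the system is detectable.
In that case, given a compact set $K\subset M$, there are $\delta,T_*,C>0$ such that the following hold for all sufficiently small $\alpha$.
\begin{enumerate}
\item[(i)] The field $F$ is a locally stable observer, and $F=F_0$ wherever $e\le\delta$.
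\item[(ii)] All solutions of $F$ exist for $t\ge0$, and $F$ is almost globally convergent on $M$.
\item[(iii)] For every motion and integer $n\ge1$, all initial estimates in $K$ outside a set of volume at most $C\alpha^n$ satisfy
$d(z(t),x(t))\le\kappa(r_0,t-nT_*)$ for $t\ge nT_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
After proving necessity and fixing the last constants, we study one time window.
We show that a solution with little volume expansion moves through the trees as intended and ends near the true state.
A comparison of volumes then gives the result.

If an almost globally convergent observer exists and two motions have the same signal, then some solution of the observer converges to both.
Hence the system is detectable.

Assume detectability.
The supports of the cutoffs $\chi_j$ are fixed compact subsets of $\{e>0\}$.
Choose $\delta\in(0,1)$ so that they lie in $\{e>\delta\}$.
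Choose $r_2\le r_0$ so that solutions of $F_0$ starting within $r_2$ of the true state keep $e<\delta$.
Such solutions also solve $F$, which proves (i).

Choose $T_2$ with $\kappa(r_0,T_2)\le r_2/2$.
Choose $b_2>b_1$ so that $b<b_2$ on $K$ and on the supports of all $\chi_j$, and let $Z=\{b\le b_2\}$.
For any signal, $Z$ is forward invariant and every solution of $F$ enters it.
Put
\[
T_*=6J+b_2+T_0+3T_2+1 .
\]
None of these constants depends on $\alpha$.
We claim that, for every motion and every $z(0)\in Z$,
\begin{equation}\label{eq:dichotomy}
d(z(T_*),x(T_*))\le r_2/2\qquad\text{or}\qquad\int_0^{T_*}\dv F\,dt>\log(1/\alpha).
\end{equation}
Suppose that the second alternative fails, so that Lemma~\ref{lem:labels} applies.
It suffices to show that $d(z,x)\le r_2$ at some time before $T_*-T_2$.
All transitions discussed below occur before that time, as we check at the end.

\emph{Possible transitions.}
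Suppose that the label rises from $j'$ to a non-root label $j$ with parent $p$.
By (L3), the curve is then in $\calG_j$.
By (G2) it was in the open set $\calC_p$ just beforehand, so $j'\ge p$ by (L1).
If $j'>p$, then $j'$ is a non-root wire of the same tree whose arc misses $z_j$.
A ride of that wire stays within $o(1)$ of its arc, and so cannot reach $\calG_j$.
Hence $j'=p$.
In other words, the label can rise only to a child of the current wire or to a root.
In particular, label $0$ is followed by a proper ride of a root.

A proper ride of a non-leaf wire $p$ is never complete.
At the start of its second phase, $|w-\omega_i|<\eps_i$ for some type $i$.
If the ride continued through $\tau=\tau_i$, then \eqref{eq:ell} and (G1) would place the curve in the gate of the child of type $i$, contrary to (L1).
By (L2), any proper ride therefore starts a chain of proper rides with increasing labels.
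Within time $2J$, this chain ends with a complete ride of a leaf.

After a complete ride of a leaf $j$, the next interval has label $0$ or is a proper ride of a root.
For larger labels this holds because a leaf has no children.
Label $j$ is excluded by (L3), since the curve is outside $\calG_j$.
For smaller labels, \eqref{eq:leaf} places the curve outside their tubes, and outside their gates unless they are roots.

\emph{A chain that starts at a root.}
The last $N+1$ rides of such a chain follow a branch from a root to a leaf, with types $i_1,\dots,i_N$.
Let $t_l^*$ be the time at which the ride of depth $l\ge1$ starts.
The curve is then in the gate, so $|w(t_l^*)-\omega_{i_l}|\le3\eps_{i_l}$.
The first phase of a non-root ride lasts $o(1)$ and ends at $\tau=o(1)$.
By (G2), the next ride starts at $\tau=\tau_{i_{l+1}}+o(1)$.
Thus $t_l^*-t_1^*=t_l+o(1)$, and the true motion shifted by $t_1^*$ is compatible with the leaf.

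The leaf ride ends less than $4\ell_0$ after $t_1^*+t_N$.
By compatibility, \eqref{eq:ell} and \eqref{eq:leaf}, at that moment
\[
d(z,x)\le3r_1/4+o(1)<r_1 .
\]
The solution $\bar z$ of $F_0$ from this point keeps $e\le\nu_0/4$.
By \eqref{eq:rootgate} the point is in no root gate, so the next label is $0$.
While that label lasts, Gronwall's inequality gives $d(z,\bar z)=o(1)$, so no root gate is reached.
The label therefore remains $0$, and after time $T_2$ we have $d(z,x)\le r_2/2+o(1)\le r_2$.

\emph{A long interval with label $0$.}
Suppose that such an interval lasts longer than $b_2+T_0+T_2$.
Again $z$ stays within $o(1)$ of a solution $\bar z$ of $F_0$, and $b(\bar z)\le b_1$ after time $b_2$.
By (L1), $z$ avoids the root gates, which cover a fixed neighbourhood of $\calA$.
Hence $e(\bar z,w)<\nu_0$ on the rest of the interval.
By Lemma~\ref{lem:uniform}, $\bar z$ is within $r_0$ of $x$ after a further time $T_0$.
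After another $T_2$ we have $d(z,x)\le r_2$.

\emph{Total time.}
By (L3), any initial improper rides have decreasing labels, so they last at most $2J$ in total.
If a chain of proper rides follows, it takes at most $2J$ more.
By time $4J$ we therefore reach label $0$ or a proper ride of a root.
Label $0$ leads, within time $b_2+T_0+T_2$, either to $d(z,x)\le r_2$ or to a proper ride of a root.
A proper ride of a root leads to $d(z,x)\le r_2$ within time $2J+T_2$.
The sum is less than $T_*-T_2$, which proves \eqref{eq:dichotomy}.

\emph{Comparison of volumes.}
Fix a motion.
Let $E_n$ be the set of $z(0)\in Z$ for which $d(z,x)>r_2$ at each of the times $T_*,2T_*,\dots,nT_*$.
Apply \eqref{eq:dichotomy} to each window.
By Liouville's formula, the flow over $[0,nT_*]$ has Jacobian at least $\alpha^{-n}$ on $E_n$.
It maps $E_n$ injectively into $Z$, so
\[
\vol(E_n)\le\alpha^n\vol(Z).
\]
This proves (iii), and shows that almost every initial estimate in $Z$ converges.
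Every solution lies in $Z$ at some integer time, and preimages of null sets under the flow are null.
Applying the result to the shifted motions proves (ii).
\end{proof}

\subsection{Measurement Noise}

The conclusion is robust, in the spirit of almost global input-to-state stability \cite{An}.

\begin{proposition}\label{prop:noise}
Fix an observer $F$ from Theorem~\ref{thm:main} with $\alpha\le1/4$.
For each $\eps>0$ there is $\eta>0$ with the following property.
For every motion and every measurable disturbance $\tilde w$ with $|\tilde w|\le\eta$, almost every initial estimate gives a solution of $\dot z=F(z,w+\tilde w)$ with $\limsup_{t\to\infty}d(z,x)\le\eps$.
\end{proposition}

\begin{proof}
On a bounded time interval, the flow on $Z$ and its Jacobian converge uniformly to the undisturbed ones as $\eta\to0$.
For small $\eta$, \eqref{eq:dichotomy} shows that each window either ends with $d(z,x)\le r_2$ or has Jacobian at least $2$.
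By the same comparison of volumes, almost every solution comes within $r_2$ of $x$ at some time $t_0$.

We may assume $\eps\le r_2$.
Choose $T>0$ with $\kappa(r_2,T)\le\eps/2$, and reduce $\eta$ so that the disturbance moves solutions by at most $\eps/2$ in time $2T$.
Then $d(z,x)\le\eps$ on $[t_0+T,t_0+2T]$, and the argument repeats from $t_0+T$.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Gradient Observers}

For a large class of systems the local observer need not be assumed.
Call \eqref{eq:plant} \emph{linearly detectable} if, along every motion, each solution $\xi$ of the variational equation with $\tD_xh\,\xi\equiv0$ tends to zero.

\begin{corollary}\label{cor:gradient}
Let Assumption~\ref{ass:main} hold.
Suppose that some Riemannian metric $g$ and constant $\gamma_0\ge0$ satisfy
\begin{equation}\label{eq:metric}
(\mathcal{L}_{f(\cdot,u)}g)(\xi,\xi)\le\gamma_0|\tD_xh\,\xi|^2
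\end{equation}
for all tangent vectors $\xi$ along all motions.
Then a locally exponentially stable, almost globally convergent observer exists if and only if the system is detectable and linearly detectable.
\end{corollary}

\begin{proof}
Differentiate the identity $F(z,u,h(z,u))=f(z,u)$ with respect to $z$.
It follows that a variational solution with zero output also solves the linearisation of any observer.
Local exponential stability therefore implies linear detectability.
Detectability is necessary by Theorem~\ref{thm:main}.

Conversely, take $F_0=f-\frac{\gamma}{2}\nabla^g_z|h(z,u)-y|^2$ with a constant gain $\gamma>\gamma_0/2$.
Its linearisation along a motion satisfies
\[
\tfrac{d}{dt}|\xi|_g^2\le-(2\gamma-\gamma_0)|\tD_xh\,\xi|^2 .
\]
Thus $|\xi|_g$ decreases to a limit.
A subsequence of time shifts converges to a solution, along some motion, whose norm is constantly equal to this limit.
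That solution has zero output and solves the variational equation of the system, so the limit is zero.
By compactness and Dini's theorem, the decay is uniform over all motions and unit initial vectors.
The linearisation is then uniformly exponentially stable, so $F_0$ is locally exponentially stable.
Theorem~\ref{thm:main} applies.
\end{proof}

Inequality \eqref{eq:metric} follows on compact sets from the differential detectability condition of \cite{SP}, and no geodesic monotonicity is needed here.
It also holds with $\gamma_0=0$ for kinematics $\dot X=XU$ on a Lie group with a right-invariant metric.
The output need not be equivariant.

\subsection{VSLAM with an Unknown Calibration}

In ego-centric landmark coordinates $q_i$, the VSLAM manifold of \cite{vG} is $(\R^3\setminus\{0\})^n$.
Let the body velocity $u=(\Omega,V)$ be measured.
Let the camera depend on an unknown constant $\vartheta$ in a connected manifold $\mathcal{P}$ of finite type, so that
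\begin{equation}\label{eq:vslam}
\dot q_i=-\Omega\times q_i-V,\qquad\dot\vartheta=0,\qquad y_i=\pi(q_i/|q_i|,\vartheta).
\end{equation}
Here $\pi$ is smooth, and $\pi(\cdot,\vartheta)$ is an immersion of the sphere for each $\vartheta$.
The parameter may describe the mounting rotation or the distortion of a spherical camera.

\begin{corollary}
For any $n\ge1$ and any family of motions as in Section~\ref{sec:problem}, system \eqref{eq:vslam} has a locally exponentially stable, almost globally convergent observer on $(\R^3\setminus\{0\})^n\times\mathcal{P}$ if and only if it is detectable and linearly detectable.
\end{corollary}

\begin{proof}
Since $\R^3\setminus\{0\}$ is diffeomorphic to $\mathrm{S}^2\times\R$, the manifold has finite type.
Its dimension is at least three and the output has rank at least two.
The kinematics preserve the product of the Euclidean metric with any metric on $\mathcal{P}$.
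Corollary~\ref{cor:gradient} applies with $\gamma_0=0$.
\end{proof}

\begin{example}
Let $y_i=R^\top q_i/|q_i|$ with an unknown mounting rotation $R\in\mathbf{SO}(3)$.
Let $\calX$ be given by upper and lower bounds on the ranges.
Let $\calS$ consist of the signals of trajectories in $\calX$ whose velocities obey a fixed bound and Lipschitz constant, and which are exciting in the following sense.
Every closed time interval of length $T$ contains an instant at which $|\Omega\times V|$, every $|q_i\times V|$, and the eighth singular value of the $n\times9$ matrix with rows $(y_i\times\dot y_i,\ y_iy_i^\top)$ are at least a fixed $\mu_0>0$.
Steady circular flight around eight generic landmarks is one such motion, for suitable constants.

Both detectability conditions follow from the continuous eight-point argument \cite{MSKS}.
With $\Omega_c=R^\top\Omega$ and $V_c=R^\top V$, one has
\begin{gather*}
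\dot y_i=-\Omega_c\times y_i-(I-y_iy_i^\top)V_c/|q_i|,\\
V_c^\top(y_i\times\dot y_i)+y_i^\top Sy_i=0,\qquad
S=(V_c^\top\Omega_c)I-\tfrac12(V_c\Omega_c^\top+\Omega_cV_c^\top).
\end{gather*}
At an exciting instant, the second line and $|V_c|=|V|$ determine $(V_c,S)$ up to sign, and hence determine $\Omega_c$.
The first line then fixes the sign and the ranges.
The equations $RV_c=V$ and $R\Omega_c=\Omega$ fix $R$.
Two motions with the same signal therefore coincide.
The same steps applied to first variations show that a variational solution with zero output vanishes.
\end{example}

\subsection{The Extended Kalman Filter}

Filters with a dynamic gain are covered by treating the gain as part of the system.
Let $M$ be parallelisable, and write the linearisation in a global frame as $\dot\xi=A(x,u)\xi$ with output $C(x,u)\xi$.
The EKF in information form, with forgetting rate $\gamma$, is
\begin{equation}\label{eq:ekf}
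\dot z=f(z,u)+Q^{-1}C^\top(y-h(z,u)),\qquad
\dot Q=-A^\top Q-QA-\gamma Q+C^\top C .
\end{equation}
Here $A$ and $C$ are evaluated at $(z,u)$, and $Q$ lies in the cone $\mathbb{S}_+$ of positive definite matrices.

\begin{corollary}
Let $M$ be parallelisable and of finite type, with $m\ge2$, and let each $M_\omega$ be dense.
Suppose that the system is detectable and that no non-zero variational solution along a motion has zero output.
Let $\gamma>2\max_{\calX\times\calW}\|A\|$.
Then there are a compact set $\calQ\subset\mathbb{S}_+$ and a smooth time-invariant filter on $M\times\mathbb{S}_+$ with two properties.
It equals \eqref{eq:ekf} when $e(z,w)$ is small and $Q$ is near $\calQ$.
Along every motion, $d(z,x)\to0$ for almost every $(z(0),Q(0))$.
\end{corollary}

\begin{proof}
Adjoin the equation for $Q$, evaluated at the true state, to system \eqref{eq:plant}.
By the choice of $\gamma$, this equation is uniformly contracting, so the enlarged system is detectable.
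By compactness, the observability Gramians over some fixed window are uniformly positive definite.
The solutions with $Q(0)=I$ therefore stay in a set $\calQ=\{\eps I\le Q\le\eps^{-1}I\}$.
Hence every motion extends to a motion in $\calX\times\calQ$.

For the enlarged system, the set of positive residual is
\[
(M_\omega\times\mathbb{S}_+)\cup\big(M\times(\mathbb{S}_+\setminus\calQ)\big),
\]
which is connected and dense.
The filter \eqref{eq:ekf} is an observer for this system, and its linearisation is block triangular.
The state block satisfies $\frac{d}{dt}\xi^\top Q\xi\le-\gamma\,\xi^\top Q\xi$, and the gain block is contracting.
The filter is therefore locally stable, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass:main}, and along a compact family of motions with Lipschitz signals, a detectable system that can be observed locally by a static correction can be observed almost globally by one.
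For kinematic systems on Lie groups and for VSLAM with measured velocity, existence with local exponential stability reduces to detectability of the system and of its linearisation.
Symmetry remains the known way to obtain simple formulae, but it is not required for existence.
The widths of the wires, and with them the noise level allowed in Proposition~\ref{prop:noise}, are extremely small.
It remains open how simple an almost global correction can be made, and whether the theorem holds in dimension two.

\appendix
\section{Two Restrictions that Cannot Be Removed}

The exceptional set cannot be empty on a compact manifold (compare \cite{BB}).
Suppose that every solution of a locally stable observer converged along some motion.
By compactness, the flow at a large time would map $M$ into a small ball.
This is impossible, because the flow maps $M$ onto itself.

The connectedness condition in Assumption~\ref{ass:main} cannot simply be dropped.
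On $\R^m$, take $\dot x_1=x_1-x_1^3$ and $\dot x_i=-x_i$ for $i\ge2$, with sinks $x_\pm=(\pm1,0,\dots,0)$.
Let
\[
h(x)=|x-x_+|^2\big(|x-x_-|^2-\tfrac14\big),\qquad\calX=[-2,2]^m,
\]
and let $\calS$ contain only the zero signal.
The field $f$ points strictly inwards on the sphere $|x-x_-|=1/2$, so the only motion is $x\equiv x_+$.
The system is detectable and $F_0=f$ is locally stable.
However, every observer equals $f$ on that sphere when $y=0$, and no estimate that starts inside it can converge.

\begin{thebibliography}{99}

\bibitem{AB} F.~Ancona and A.~Bressan. Patchy vector fields and asymptotic stabilization. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 4, 1999.

\bibitem{AP} V.~Andrieu and L.~Praly. On the existence of a Kazantzis--Kravaris/Luenberger observer. \emph{SIAM Journal on Control and Optimization}, 45, 2006.

\bibitem{An} D.~Angeli. An almost global notion of input-to-state stability. \emph{IEEE Transactions on Automatic Control}, 49, 2004.

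\bibitem{APN} D.~Astolfi, R.~Postoyan and D.~Ne\v{s}i\'c. Uniting observers. \emph{IEEE Transactions on Automatic Control}, 65, 2020.

\bibitem{BAP} P.~Bernard, V.~Andrieu and L.~Praly. Expressing an observer in preferred coordinates by transforming an injective immersion into a surjective diffeomorphism. arXiv:1509.04865.

\bibitem{BB} S.~P.~Bhat and D.~S.~Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems \& Control Letters}, 39, 2000.

\bibitem{BTFB} M.~Boughellaba, A.~Tayebi, J.~R.~Forbes and S.~Berkane. Nonlinear observer design for visual-inertial odometry. arXiv:2601.07156.

\bibitem{Br} M.~S.~Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoretical Computer Science}, 138, 1995.

\bibitem{LTM} C.~Lageman, J.~Trumpf and R.~Mahony. Gradient-like observers for invariant dynamics on a Lie group. \emph{IEEE Transactions on Automatic Control}, 55, 2010.

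\bibitem{La} L.~Lamport. Buridan's principle. \emph{Foundations of Physics}, 42, 2012.

\bibitem{LS} C.~Liu and Y.~Shen. Global observer design for a class of linear observed systems on groups. arXiv:2507.18493.

\bibitem{MSKS} Y.~Ma, S.~Soatto, J.~Ko\v{s}eck\'a and S.~S.~Sastry. \emph{An Invitation to 3-D Vision}. Springer, 2004.

\bibitem{MHP} R.~Mahony, T.~Hamel and J.-M.~Pflimlin. Nonlinear complementary filters on the special orthogonal group. \emph{IEEE Transactions on Automatic Control}, 53, 2008.

\bibitem{Ra} A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems \& Control Letters}, 42, 2001.

\bibitem{SP} R.~G.~Sanfelice and L.~Praly. Convergence of nonlinear observers on $\R^n$ with a Riemannian metric (Part III). arXiv:2102.08340.

\bibitem{vG} P.~van Goor, R.~Mahony, T.~Hamel and J.~Trumpf. Constructive observer design for visual simultaneous localisation and mapping. \emph{Automatica}, 132:109803, 2021. arXiv:2006.05053.

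\end{thebibliography}

\end{document}
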